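# Minimax rates for $p$-Wasserstein-Fréchet integration of conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the $p$-Wasserstein barycenter of the conditional distributions of $Y$ given $X$ can be estimated from $n$ independent pairs. The predictor has a density on $[0,1]^d$ that is bounded above and below. The conditional density of $Y\in[0,1]$ is bounded below and jointly Hölder of order $\alpha$. Put $a=\alpha/(2\alpha+d)$. For $p=1$ the minimax rate is $(\log n/n)^a+n^{-\alpha/2}$, so the Wasserstein median is harder to estimate than any one of the distributions it summarizes. For $p>1$ not an even integer, the rate is $n^{-a}$, $n^{-a}(\log\log n)^{a-1}$ or $n^{-a}(\log n)^{a-1}$, according as $p$ is below, at or above $2-d/\alpha$. For even $p$ we prove a lower bound with a larger exponent and attain it when $\alpha\ge d/2$ for $p\ge4$, and when $\alpha\ge d$ for $p=2$. No order $p\ne2$ admits the parametric rate, however large $\alpha$ is.

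**MSC2020 subject classifications:** Primary 62G05; secondary 62C20, 62G20.

**Keywords and phrases:** conditional quantile, Fréchet integral, minimax lower bound, moment matching, scatterplot data, Wasserstein median.

## 1. Introduction and preliminaries

A mean in a metric space (Fréchet, 1948) depends on the metric, and so does the difficulty of estimating it. Gajardo, Müller and Zhou (2025) proposed to summarize the conditional distributions $\nu(x)$ of a scalar response $Y$ given $X=x$ by such a mean, taken over the law of $X$. They leave the metric to the user and derive closed forms for two Wasserstein metrics. Their 2-Wasserstein-Fréchet integral averages the conditional quantile functions. Their 1-Wasserstein-Fréchet integral has the pointwise median of the conditional cdfs as its cdf. These are the cases $p=2$ and $p=1$ of

$$\nu_p^*=\operatorname*{argmin}_{\omega}E\,d_{\mathcal W_p}^p(\nu(X),\omega),\qquad 1\le p<\infty,\tag{1}$$

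which is a barycenter in the sense of Le Gouic and Loubes (2017).

Their estimation theory concerns $p=2$. For scatterplot data with a scalar predictor and positive, continuously differentiable densities, their Theorem 3.1 gives a 2-Wasserstein error of order $n^{-1/3}$. We ask how far this rate can be improved, and whether it survives a change of metric. For one predictor and one bounded derivative, we find that the minimax rates are

$$\Big(\frac{\log n}{n}\Big)^{1/3}\ \text{ for }p=1,\qquad n^{-(p-1)/(3p-4)}\ \text{ for even }p,\qquad (n\log^2n)^{-1/3}\ \text{ otherwise.}$$

Thus $n^{-1/3}$ can be improved for every $p>1$ and cannot be attained for $p=1$.

Further regimes appear for general smoothness $\alpha$ and predictor dimension $d$. Put

$$a=\frac{\alpha}{2\alpha+d},\qquad \gamma=\frac d\alpha,\qquad p_0=2-\gamma,$$

and let $d_p=d(p-2)/\{p-2+\min(1,\gamma)\}$ for even $p$. Define $\rho_n(p)$ by the following table.

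| Order | $\rho_n(p)$ |
|---|---|
| $p=1$ | $(\log n/n)^a+n^{-\alpha/2}$ |
| $1<p<p_0$ | $n^{-a}$ |
| $1<p=p_0$ | $n^{-a}(\log\log n)^{a-1}$ |
| $p>\max(1,p_0)$, not even | $n^{-a}(\log n)^{a-1}$ |
| $p$ even | $n^{-\alpha/(2\alpha+d_p)}$ |

Under conditions (A1) and (A2) below, we prove that $\rho_n(p)$ is a minimax lower bound for all $p,\alpha,d$. We attain it throughout the first four rows. We attain the last row when $p\ge4$ and $\alpha\ge d/2$, and when $p=2$ and $\alpha\ge d$.

A single conditional quantile can be estimated at rate $n^{-a}$ (Chaudhuri, 1991), and one might expect integration over $X$ to help. The first row shows that it can hurt: the median incurs the rate for estimating a whole regression function in the supremum norm (Stone, 1982).

Carlier, Chenchene and Eichinger (2024) study robustness of Wasserstein medians. For $p=2$ and grouped data, Peng et al. (2026) discuss identification, and Bourarach, Heck and Patilea (2026) obtain sharp minimax rates. Chernozhukov, Fernández-Val and Luo (2018) give limit theory for quantiles of regression-type functions at regular values. None of these works addresses the minimax risk of (1) for scatterplot data.

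The closest work in method concerns the $L_r$ norm of a regression function. Lepski, Nemirovski and Spokoiny (1999) discovered the special role of even exponents and introduced the combination of moment matching and approximation on which we build. Cai and Low (2011) developed it further. Han, Jiao and Mukherjee (2020) obtained exact logarithmic factors over Besov balls with finite integrability index. Our target is the root of an integral equation whose slope can be very small, or can come from a very small region. This produces the first three rows of the table, and also the elbow at $\alpha=d$ in the last row.

Section 2 describes the population target. Section 3 constructs the estimates, Section 4 states the lower bounds, and Section 5 discusses their scope. Proofs are in the Appendix.

We use the following notation. Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]$. The law of $X$ is $F$, with density $f$. The conditional density, cdf and quantile function are $f_{Y|X}$, $F_{Y|X}$ and $Q_{Y|X}$. Put $D=\lceil\alpha\rceil-1$, $\beta=\min(\alpha,1)$ and $\varepsilon_n=(\log n/n)^a$. The norm $\|\cdot\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $D$ and the $(\alpha-D)$-Hölder constants of those of order $D$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. The loss is $d_{\mathcal W_q}$ for an arbitrary fixed $q\in[1,\infty)$. Constants $c,C>0$ may depend on $\alpha,d,p,q$ and on $M$ below, and $n$ is always sufficiently large.

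## 2. Population $p$-Wasserstein-Fréchet integrals of conditional distributions

Fix $M>1$ and let $\mathcal P$ be the class of laws of $(X,Y)$ on $\mathcal X\times\mathcal Y$ such that

**(A1)** $\|f_{Y|X}\|_{C^\alpha}\le M$ and $f_{Y|X}\ge1/M$ on $\mathcal Y\times\mathcal X$.

**(A2)** $1/M\le f\le M$ on $\mathcal X$.

Every law covered by Theorem 3.1 of Gajardo, Müller and Zhou (2025) satisfies these conditions with $\alpha=d=1$ and some $M$. For continuous $r:\mathcal X\to\mathbb R$, define

$$T_p(r)=\operatorname*{argmin}_{y\in\mathbb R}\int|r(x)-y|^p\,dF(x).$$

**Proposition 1.** *Under (A1) and (A2), the minimizers $T_p(r)$ and $\nu_p^*$ are unique, and $\nu_p^*$ has quantile function*

$$Q_p^*(t)=T_p\big(Q_{Y|X}(t,\cdot)\big),\qquad t\in(0,1).$$

*Moreover, $\|Q_{Y|X}(t,\cdot)\|_{C^\alpha}\le M'$ for a constant $M'$ depending only on $\alpha,d,M$.*

The following examples underlie the lower bounds. In each of them $X$ is uniform.

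**Example 1.** Let $\chi$ be smooth, with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[1/4,3/4]$. Consider the conditional density

$$f_r(y,x)=1-r(x)\chi'(y).$$

If $\|r\|_{C^\alpha}$ is below a small constant, then (A1) holds and $f_r\ge1/2$. For $t\in[1/3,2/3]$ we have $Q_{Y|X}(t,x)=t+r(x)$, and hence $Q_p^*(t)=t+T_p(r)$.

**Example 2.** Fix a smooth nondecreasing function $\eta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let

$$r(x)=s\,\eta\{(x_1-1/2)/h\},$$

where $s$ is a small multiple of $h^\alpha$. Then $T_1(r)=0$. Raising $r$ to $s$ on any subset of $\{x_1\le1/2\}$ with volume greater than $2h$ moves the median to $s$. A set of vanishing volume, which can be placed anywhere in that half, therefore decides the median.

**Example 3.** For $1<p<2$, formal differentiation suggests that $T_p$ weights a perturbation at $x$ by $|r(x)-T_p(r)|^{p-2}$. Let $z=x-x_0$, where $x_0$ is the center of $\mathcal X$, and let $r$ be a multiple of $z_1|z|^{\alpha-1}$. Then $T_p(r)=0$, and the total weight outside a ball of radius $h$ is of order

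$$\int_h^1\rho^{d-1-\alpha(2-p)}\,d\rho .$$

As $h\to0$, this diverges polynomially for $p<p_0$ and logarithmically for $p=p_0$. This suggests that a single flat point of $r$ can determine the target when $p<p_0$.

## 3. Empirical $p$-Wasserstein-Fréchet integrals

### 3.1. Preliminaries

The first $n_0=\lfloor n/2\rfloor$ observations provide preliminary estimates. For $1/h\in\mathbb N$, partition $\mathcal X$ into cubic cells of side $h$. Let $\mathbf v(x)$ be the vector of monomials of degree at most $D$, in coordinates that map the cell of $x$ to the unit cube. For a cell $B$ and $x,x'\in B$, set

$$\hat\Gamma_B=\frac1{n_0h^d}\sum_{i\le n_0}\mathbf v(X_i)\mathbf v(X_i)^T1_B(X_i),\qquad \hat K_h(x,x')=h^{-d}\mathbf v(x)^T\hat\Gamma_B^{-1}\mathbf v(x').$$

The kernel $\hat K_h$ is zero for points in different cells. With $h_*\asymp\varepsilon_n^{1/\alpha}$, estimate the conditional probability of an interval $\mathcal I$ by

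$$\tilde P(\mathcal I,x)=n_0^{-1}\sum_{i\le n_0}\hat K_{h_*}(x,X_i)1_{\mathcal I}(Y_i).$$

Partition $\mathcal Y$ into intervals of equal length $\omega\asymp\varepsilon_n^{2/3}$. For $y$ in such an interval $\mathcal I$, put $\tilde f(y,x)=\max\{1/M,\tilde P(\mathcal I,x)/\omega\}$.

Now fix $t\in(0,1)$ and write $r=Q_{Y|X}(t,\cdot)$. Let $\check r(x)$ be the smallest $y\in\mathcal Y\cap n^{-1}\mathbb Z$ with $\tilde P([0,y],x)\ge t$, or $1$ if there is none. Fix a finite $\varepsilon_n$-net, in the supremum norm, inside the set of functions $\mathcal X\to[0,1]$ with $C^\alpha$ norm at most $M'$. Let $\tilde r$ be the first element of this net closest to $\check r$.

From the remaining observations keep a Poisson number with mean $n/4$, and assign them at random to blocks. The blocks are independent Poisson processes, and we may prescribe any mean sizes $m_I$ with sum at most $n/4$. If the supply is exceeded or a required matrix is singular, we return an arbitrary law on $\mathcal Y$. The supply is exceeded with probability at most $e^{-cn}$, which does not affect the risk bounds.

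Each block $I$ gives a local one-step estimate

$$\hat r_{h,I}(x)=\tilde r(x)+\frac1{m_I}\sum_{i\in I}\hat K_h(x,X_i)\frac{t-1\{Y_i\le\tilde r(X_i)\}}{\tilde f(\tilde r(X_i),X_i)}.\tag{2}$$

The correction is the usual influence function of a conditional quantile; compare Leqi and Kennedy (2021).

Below we construct estimates $\hat Q(t)\in[0,1]$. We take $\hat\nu$ to be the image of Lebesgue measure on $(0,1)$ under $\hat Q$, so that

$$d_{\mathcal W_q}^q(\hat\nu,\nu_p^*)\le\int_0^1|\hat Q(t)-Q_p^*(t)|^q\,dt.\tag{3}$$

### 3.2. Estimation of the 1-Wasserstein-Fréchet integral

For $p=1$, let $\hat Q(t)$ be the middle order statistic of $\tilde r(X_i)$, $n_0<i\le n$.

**Theorem 3.1.** *For all $\alpha>0$ and $d\ge1$,*

$$\sup_{\mathcal P}\|d_{\mathcal W_q}(\hat\nu,\nu_1^*)\|_q\le C\{(\log n/n)^a+n^{-\alpha/2}\}.$$

The second term is the cost of not knowing $F$. It dominates only when $d=1$ and $\alpha<1/2$.

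### 3.3. Estimation for $p>1$

Put $g(u)=\operatorname{sgn}(u)|u|^{p-1}$. Then $Q_p^*(t)$ is the zero of the decreasing function

$$\Psi(y)=\int g(r(x)-y)\,dF(x).$$

Let $\vartheta=\min(1,p-1)$, $S=\lceil q/\vartheta\rceil$ and $m=n/\{16(2S+1)\}$. We will construct an estimate $\hat g(x,y)$ of $g(r(x)-y)$ from blocks of total mean size at most $3m$. A further block $I$ of mean size $m$ gives

$$\hat\Psi(y)=m^{-1}\sum_{i\in I}\hat g(X_i,y).$$

Repeat this $2S+1$ times on disjoint blocks. Let $\bar\Psi(y)$ be the pointwise median of the copies, and set

$$\hat Q(t)=\int_0^11\{\bar\Psi(y)>0\}\,dy.$$

Suppose first that $p$ is not even. Let $\ell_n$ equal $1$, $\log\log n$ or $\log n$, according as $p<p_0$, $p=p_0$ or $p>p_0$. For a small constant $\kappa\in(0,1]$ and a large constant $A$, put

$$L=\lceil\kappa\ell_n\rceil,\qquad h^{-1}=\big\lceil(n/L)^{1/(2\alpha+d)}\big\rceil,\qquad b=h^\alpha/L,\tag{4}$$

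$$J=\lceil\alpha^{-1}\log_2L\rceil,\qquad h_j=2^{-j}h,\qquad L_j=\lceil AL2^{-j\alpha/2}\rceil,\qquad0\le j\le J.$$

Fix a real Schwartz function $V_0$ with integral one and compactly supported Fourier transform. Define the smoothed function $g_b(u)=b^{p-1}(g*V_0)(u/b)$.

Compute $\hat r^\circ=\hat r_{h,I}$ on one block of mean size $m$. For each $j$, take $L_j$ new blocks $I_{ji}$ of mean size $2^{-j}m/L_j$, and let

$$\hat\Delta_{0i}=\hat r_{h,I_{0i}}-\hat r^\circ,\qquad \hat\Delta_{ji}=\hat r_{h_j,I_{ji}}-\hat r_{h_{j-1},I_{ji}}\quad(j\ge1).$$

The estimate is

$$\hat g(x,y)=\sum_{k_0=0}^{L_0}\cdots\sum_{k_J=0}^{L_J}g_b^{(k_0+\dots+k_J)}\big(\hat r^\circ(x)-y\big)\prod_{j=0}^J\frac1{k_j!}\prod_{i=1}^{k_j}\hat\Delta_{ji}(x).\tag{5}$$

Estimating Taylor terms by products over independent blocks is a known device (Koltchinskii and Li, 2023), and telescoping over resolutions is familiar from multilevel Monte Carlo (Giles, 2008). In (5) the finer and noisier increments receive lower degrees. This keeps the inflation of the variance at $e^{O(L)}$, which the exact rate requires.

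**Theorem 3.2.** *Let $p>1$ not be an even integer. For all $\alpha>0$ and $d\ge1$, the constants $\kappa$ and $A$ can be chosen so that*

$$\sup_{\mathcal P}\|d_{\mathcal W_q}(\hat\nu,\nu_p^*)\|_q\le Cn^{-a}\ell_n^{\,a-1}.$$

If $p$ is even, $g$ is a polynomial and needs no smoothing. Take $b=n^{-\alpha/(2\alpha+d_p)}$, $h\asymp b^{1/\alpha}$ and blocks $I_1,\dots,I_{p-1}$ of mean size $m/p$, and set

$$\hat g(x,y)=\prod_{i=1}^{p-1}\{\hat r_{h,I_i}(x)-y\}.$$

**Theorem 3.3.** *Let $p$ be even. Suppose that $\alpha\ge d$ if $p=2$, and that $\alpha\ge d/2$ if $p\ge4$. Then*

$$\sup_{\mathcal P}\|d_{\mathcal W_q}(\hat\nu,\nu_p^*)\|_q\le Cn^{-\alpha/(2\alpha+d_p)}.$$

The case $p=2$ is a standard one-step correction and is included as a benchmark.

## 4. Lower bounds for the Wasserstein-Fréchet integrals

**Theorem 4.1.** *For every $p\in[1,\infty)$, $\alpha>0$ and $d\ge1$, there is $c>0$ such that, for all large $n$,*

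$$\inf_{\hat\nu}\sup_{P\in\mathcal P}P\{d_{\mathcal W_1}(\hat\nu,\nu_p^*)\ge c\rho_n(p)\}\ge\frac1{10}.$$

*The infimum includes randomized estimators. The bound remains valid when $X$ is known to be uniform, provided the term $n^{-\alpha/2}$ is omitted from $\rho_n(1)$.*

The proof uses only quantile levels in $[1/3,2/3]$, so truncating the distance in the tails does not improve the rates. Since $d_{\mathcal W_1}\le d_{\mathcal W_q}$, the upper and lower bounds combine as follows.

**Corollary 4.2.** *If $p\ge1$ is not an even integer, or if the conditions of Theorem 3.3 hold, then*

$$\inf_{\hat\nu}\sup_{\mathcal P}\|d_{\mathcal W_q}(\hat\nu,\nu_p^*)\|_q\asymp\rho_n(p).$$

*For every $p\ne2$ and all $\alpha,d$, this risk exceeds $n^{-1/2}$ by a positive power of $n$.*

## 5. Discussion

The order of the Wasserstein metric is not statistically neutral. The choice $p=2$ removes the dimension of the predictor from the rate once $\alpha\ge d$. Every order that is not an even integer retains the full dimension in the exponent. The robust choice $p=1$ has the slowest rate of all.

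These are worst-case statements, and faster rates may hold under restrictions that exclude Examples 2 and 3. Our estimates use $\alpha$ and $M$ and are designed to establish rates. For even $p$ and smoothness below the range of Theorem 3.3, we have only the lower bound and do not claim that it is sharp. We have not treated multivariate responses, the Hellinger version of the integral, or the variant of (1) in which $d_{\mathcal W_p}$ is squared for $p\neq2$.

## Appendix A: Proofs and auxiliary results

### A.1. Proof of Proposition 1

For $p>1$, uniqueness of $T_p(r)$ follows from strict convexity. For $p=1$ it follows because the law of $r(X)$ has connected support. The map $T_p$ preserves order and commutes with adding constants, so it is 1-Lipschitz in the supremum norm.

Since $Q_{Y|X}(\cdot,x)$ is nondecreasing and $M$-Lipschitz, so is $Q_p^*$. Hence $Q_p^*$ is a quantile function. For a law with quantile function $Q$, the criterion in (1) equals

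$$\int_0^1\int|Q_{Y|X}(t,x)-Q(t)|^p\,dF(x)\,dt,$$

and $Q_p^*(t)$ uniquely minimizes the inner integral for each $t$.

For $\alpha\le1$, the last assertion follows from

$$|r(x)-r(x')|\le M\sup_y|F_{Y|X}(y,x)-F_{Y|X}(y,x')|.$$

For $\alpha>1$, the implicit function theorem gives $\nabla r(x)=G(r(x),x)$, where $G=-\nabla_xF_{Y|X}/f_{Y|X}$ has bounded $C^{\alpha-1}$ norm. Repeated differentiation bounds $\|r\|_{C^\alpha}$. □

### A.2. The preliminary estimates and the proof of Theorem 3.1

Write $\zeta_h=\{\log n/(nh^d)\}^{1/2}$.

**Lemma A.1.** *Consider at most $n$ bandwidths, over which $\max_h\zeta_h\to0$. There is an event $\mathcal E$ of probability at least $1-n^{-q}$, determined by the first $n_0$ observations, on which the following hold for all $t$, $x$ and these $h$. First, $\|\tilde r-r\|_\infty\le C\varepsilon_n$. Second, conditionally on those observations, the mean $r_h(x)$ of $\hat r_{h,I}(x)$ does not depend on $I$, and*

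$$|r_h(x)-r(x)|\le C\big(h^\alpha+\zeta_h\varepsilon_n+\varepsilon_n^{1+2\beta/3}\big),\tag{6}$$

$$\|\hat r_{h,I}(x)-r_h(x)\|_k\le C\{k/(m_Ih^d)\}^{1/2},\qquad1\le k\le m_Ih^d.\tag{7}$$

*Proof of Lemma A.1.* By (A2), the eigenvalues of $\Gamma_B=E\hat\Gamma_B$ lie in $[c,C]$. Bernstein's inequality and a union bound give, with the stated probability, $\|\hat\Gamma_B-\Gamma_B\|\le C\zeta_h$ for all cells and bandwidths, including $h_*$. On the same event we may require that the vectors

$$(n_0h_*^d)^{-1}\sum_{i\le n_0}\mathbf v(X_i)1_B(X_i)1_{\mathcal I}(Y_i)$$

deviate from their means by at most $C\varepsilon_n$ for the grid intervals $[0,y]$, and by at most $C\varepsilon_n\omega^{1/2}$ for the intervals of length $\omega$.

With $\Gamma_B$ in place of $\hat\Gamma_B$, the kernel defines a projection that reproduces polynomials of degree $D$ and is bounded in the supremum norm. Consequently $|\hat K_h|\le Ch^{-d}$ on $\mathcal E$, and for any function $u$,

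$$\Big|\int\hat K_h(x,x')u(x')\,dF(x')-u(x)\Big|\le C\big(h^\alpha\|u\|_{C^\alpha}+\zeta_h\|u\|_\infty\big).\tag{8}$$

Apply (8) to the conditional probabilities of the intervals above. The conditional cdf is then estimated within $C\varepsilon_n$ on the grid. Since $f_{Y|X}\ge1/M$, both $\check r$ and $\tilde r$ are within $C\varepsilon_n$ of $r$. Likewise,

$$\|\tilde f-f_{Y|X}\|_\infty\le C(\varepsilon_n\omega^{-1/2}+\omega^\beta)\le C\varepsilon_n^{2\beta/3}.$$

Given $X_i=x$, the fraction in (2) has mean

$$\frac{F_{Y|X}(r(x),x)-F_{Y|X}(\tilde r(x),x)}{\tilde f(\tilde r(x),x)}=r(x)-\tilde r(x)+O(\varepsilon_n^{1+2\beta/3}),$$

by the mean value theorem. Now (8) with $u=r-\tilde r$ gives (6). The summands in (2) are bounded by $Ch^{-d}$ and have second moment at most $Ch^{-d}$. Bernstein's inequality for Poisson sums gives (7). □

The loss is bounded by one, so the complement of $\mathcal E$ contributes at most $1/n$ to the risk. By (3), it remains to bound the error of $\hat Q(t)$ on $\mathcal E$, uniformly in $t$.

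*Proof of Theorem 3.1.* On $\mathcal E$, $\hat Q(t)$ is within $C\varepsilon_n$ of the middle order statistic of the $r(X_i)$. That statistic has the law of $Q_r(U)$, where $Q_r$ is the quantile function of $r(X)$ and $U$ is a uniform order statistic with $\|U-1/2\|_q\le Cn^{-1/2}$.

Let $1/4\le v<v'\le3/4$, and suppose that $y=Q_r(v)<y'=Q_r(v')$. The sets $E_0=\{r\le y\}$ and $E_1=\{r\ge y'\}$ have volume at least $1/(4M)$. The remainder of $\mathcal X$ has volume at most $M(v'-v)$. The distance $\rho$ between $E_0$ and $E_1$ is at least $c(y'-y)^{1/\beta}$.

The 1-Lipschitz function $\varphi=\min\{\operatorname{dist}(\cdot,E_0),\rho\}$ equals $0$ on $E_0$ and $\rho$ on $E_1$. The $L^1$ Poincaré inequality on the cube gives

$$c\rho\le\int\Big|\varphi-\int\varphi\Big|\le C\int|\nabla\varphi|\le C(v'-v).$$

Thus $y'-y\le C(v'-v)^\beta$. As $Q_r$ is bounded, it follows that $|Q_r(U)-Q_r(1/2)|\le C|U-1/2|^\beta$ for all $U$. The risk is therefore at most $C(\varepsilon_n+n^{-\beta/2})$. Since $n^{-1/2}\le\varepsilon_n$, this is the stated bound. □

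### A.3. Proofs of the upper bounds for $p>1$

In this subsection we condition on the first $n_0$ observations and assume $\mathcal E$. For $y\in[0,1]$, write

$$u(x)=r(x)-y,\qquad w(v)=(b+|v|)^{p-2},\qquad W=\int w(u)\,dF,\qquad W_B=\int_Bw(u)\,dF.$$

We use the elementary bounds

$$|g(v+v')-g(v)|\asymp|v'|(|v|+|v'|)^{p-2},\tag{9}$$

$$w(v+v')\le w(v)(1+|v'|/b)^{|p-2|}.\tag{10}$$

**Lemma A.2.** *If $\|\hat\Psi(y)-\Psi(y)\|_2\le CbW$ for every $y\in[0,1]$, then $\|\hat Q(t)-Q_p^*(t)\|_q\le Cb$.*

*Proof of Lemma A.2.* Let $y^*=Q_p^*(t)$ and $|y-y^*|=vb$ with $v\ge1$. The difference $g(r-y)-g(r-y^*)$ has constant sign, and $\Psi(y^*)=0$. By (9),

$$|\Psi(y)|\ge c\,vb\int(|u|+vb)^{p-2}\,dF\ge c\,v^\vartheta bW.$$

Each copy of $\hat\Psi(y)$ therefore has the wrong sign with probability at most $Cv^{-2\vartheta}$. For their median, this probability is at most $Cv^{-2\vartheta(S+1)}\le Cv^{-2q}$. Since $y^*=\int_0^11\{\Psi(y)>0\}\,dy$, Minkowski's inequality gives

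$$\|\hat Q(t)-y^*\|_q\le2b+Cb\int_1^\infty v^{-2}\,dv\le Cb.\qquad\square$$

**Lemma A.3.** *We have $|g_b-g|\le Cbw$, and $|g_b^{(k)}|\le(C/b)^kbw$ for all $k\ge1$.*

*Proof of Lemma A.3.* By scaling, take $b=1$. From (9),

$$|g(v-v')-g(v)|\le Cw(v)(1+|v'|)^p.$$

Integrating against $V_0$ and $V_0'$ proves the first bound and the case $k=1$. Choose a Schwartz function $V$ with $V_0*V=V_0$, which is possible because $V_0$ has compactly supported Fourier transform. Then $g_1^{(k+1)}=g_1^{(k)}*V'$. By (10), $w*|V'|\le Cw$, and induction completes the proof. □

**Lemma A.4.** *For a sufficiently large $A$, there are constants $C,C_0$, not depending on $\kappa$, such that (5) satisfies*

$$|E\hat g(x,y)-g(u(x))|\le Cb\,w(u(x)),\qquad \|\hat g(x,y)-g(u(x))\|_2\le e^{C_0L}b\,w(u(x)).$$

*Proof of Lemma A.4.* We suppress $x$. Given $\hat r^\circ$, the $\hat\Delta_{ji}$ are independent, with means $\Delta_0=r_h-\hat r^\circ$ and $\Delta_j=r_{h_j}-r_{h_{j-1}}$ for $j\ge1$.

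For every $h_j$, the last two terms of (6) are smaller than $b$ by a power of $n$. Also $h_J^\alpha\asymp b$ and $(nh^d)^{-1}\asymp b^2L$. Lemma A.1 therefore gives, with constants independent of $A$,

$$|\Delta_j|\le CbL2^{-j\alpha}\quad(j\ge1),\qquad|r_{h_J}-r|\le Cb,\qquad\|\Delta_0\|_k\le Cb\sqrt{kL}\quad(k\le mh^d).\tag{11}$$

Every point $\hat r^\circ-y+\sum_j\theta_j\Delta_j$ with $\theta_j\in[0,1]$ is within $CbL+|\Delta_0|$ of $u$. By (10), within that distance $w$ is at most $Hw(u)$, where

$$H=(CL+|\Delta_0|/b)^{|p-2|},\qquad\|H\|_4\le CL^{|p-2|}.$$

*Bias.* Let $\mathsf S_j$ denote translation of the argument by $\Delta_j$, and let $\mathsf T_j=\sum_{k\le L_j}\Delta_j^k\partial^k/k!$. These operators commute, and

$$E(\hat g\mid\hat r^\circ)=\Big(\prod_j\mathsf T_j\Big)g_b(\hat r^\circ-y),\qquad \Big(\prod_j\mathsf S_j\Big)g_b(\hat r^\circ-y)=g_b(r_{h_J}-y).$$

By Taylor's formula, $\mathsf S_j-\mathsf T_j$ equals $\Delta_j^{L_j+1}\partial^{L_j+1}/(L_j+1)!$ composed with an average of translations by $\theta\Delta_j$, $0\le\theta\le1$. Expand $\prod_j\{\mathsf S_j-(\mathsf S_j-\mathsf T_j)\}$ and apply Lemma A.3 to each term that contains a remainder. This yields

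$$|E(\hat g\mid\hat r^\circ)-g_b(r_{h_J}-y)|\le bw(u)H\Big\{\prod_{j=0}^J(1+\tau_j)-1\Big\},\qquad\tau_j=\frac{(C|\Delta_j|/b)^{L_j+1}}{(L_j+1)!}.$$

By (11) and $k!\ge(k/e)^k$, we have $\tau_j\le(C/A)^{L_j+1}$ for $j\ge1$, and $\|\tau_0\|_2\le(C/\sqrt A)^{L_0+1}$. Fix $A\ge2^{\alpha/2}$ so large that both bases are at most $1/2$. Then $L_j\ge AL2^{-j\alpha/2}\ge\sqrt L$ for all $j\le J$.

By the Cauchy–Schwarz inequality, the expectation of the right side above is at most

$$Cbw(u)L^{|p-2|}(J+1)2^{-\sqrt L}\le Cbw(u).$$

Lemma A.3, (10) and (11) also give $|g_b(r_{h_J}-y)-g(u)|\le Cbw(u)$. This proves the first assertion.

*Second moment.* The term of (5) with all $k_j=0$ differs from $g(u)$ by at most $C(bL+|\Delta_0|)Hw(u)$. This has $L^2$ norm at most $CL^{1+|p-2|}bw(u)$.

Given $\hat r^\circ$, independence, (7) and Lemma A.3 bound the $L^2$ norm of the sum of the other terms by

$$bw(u)H\prod_{j=0}^J\sum_{k\le L_j}\frac{z_j^k}{k!},\qquad z_0=C(L+|\Delta_0|/b),\qquad z_j=CL2^{j(d+1)/2}\quad(j\ge1).$$

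For $0<\theta\le1$ we have $\sum_{k\le L_j}z^k/k!\le\theta^{-L_j}e^{\theta z}$. Take $\theta=2^{-j(d+1)}$ and use $L_j\le2AL2^{-j\alpha/2}$. The logarithm of the product over $j\ge1$ is then at most

$$CL\sum_{j\ge1}\big(j2^{-j\alpha/2}+2^{-j(d+1)/2}\big)\le CL.$$

Finally, $\|z_0\|_{4L_0}\le CL$ by (11), so the factor with $j=0$ has $L^4$ norm at most $e^{CL}$. Hölder's inequality gives the second assertion. □

The next lemma limits the share of $W$ that a single cell can carry.

**Lemma A.5.** *(i) If $p\ge2$ and $0<b\le1$, then*

$$\sup_xw(u(x))\le CWb^{-\gamma(p-2)/(p-2+\gamma)}.$$

*(ii) If $1<p=p_0$ and $L,h,b$ are as in (4), then $W_B\le CLW/\log n$ for every cell $B$ of side $h$.*

*Proof of Lemma A.5.* (i) Put $s=b+\|u\|_\infty$. Clearly $W\ge b^{p-2}$. We claim that $W\ge cs^{p-2+\gamma}$ as well. This is immediate if $\|u\|_\infty\le b$.

Otherwise, take a cube in $\mathcal X$ of side $c\|u\|_\infty^{1/\alpha}$ that contains a maximizer of $|u|$. On this cube, $u$ is within $\|u\|_\infty/8$ of a polynomial of degree $D$. By equivalence of norms, the gradient of that polynomial is at most $C\|u\|_\infty$ divided by the side length. Hence $|u|\ge\|u\|_\infty/2$ on a fixed fraction of the cube, which proves the claim. It follows that

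$$s^{p-2}/W\le C\min\{(s/b)^{p-2},s^{-\gamma}\}\le Cb^{-\gamma(p-2)/(p-2+\gamma)}.$$

(ii) Here $2-p=\gamma<1$, so $D\ge1$. We have $W\ge c$ and $W_B\le Ch^db^{-\gamma}\le CL$. Let $P$ be the Taylor polynomial of $u$ of degree $D$ at a point $x_B\in B$, and put $\epsilon=(\alpha-D)/2$.

Suppose first that $\sup_B|P|\le h^{\alpha-\epsilon}$. For $\rho=|x-x_B|\ge h^{1/2}$,

$$b+|u(x)|\le Ch^{\alpha-\epsilon}(\rho/h)^D+C\rho^\alpha\le C\rho^\alpha.$$

Thus $w(u(x))\ge c\rho^{-d}$. Integration gives $W\ge c\log n$, as required.

Suppose now that $\sup_B|P|>h^{\alpha-\epsilon}$. The Remez inequality of Brudnyi and Ganzburg (1973) states that $\{x\in B:|P(x)|\le\tau\sup_B|P|\}$ has relative volume at most $4d\tau^{1/D}$. Take $\tau=h^{\epsilon/2}$. On the rest of $B$ we have $|u|\ge h^{\alpha-\epsilon/2}/2$. Therefore

$$W_B\le CLh^{\epsilon/(2D)}+Ch^{\epsilon\gamma/2}\le CL/\log n,$$

and $W\ge c$ completes the proof. □

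*Proof of Theorem 3.2.* The partitions are nested, so $\hat g(x,y)$ depends only on the Poisson points in the cell of side $h$ that contains $x$. The integrals $\int_B\hat g\,dF$ over these cells are therefore independent. By Lemma A.4, their variances sum to at most $e^{2C_0L}b^2W\max_BW_B$.

Given $\hat g$, the statistic $\hat\Psi(y)$ has mean $\int\hat g\,dF$ and variance $m^{-1}\int\hat g^2\,dF$. Using Lemma A.4 again, we obtain

$$\frac{E\{\hat\Psi(y)-\Psi(y)\}^2}{b^2W^2}\le C+Ce^{2C_0L}\Theta,\qquad \Theta=\max_B\frac{W_B}W+\frac{\int(b+|u|)^{2p-2}\,dF}{nb^2W^2}.$$

Note that $(nb^2)^{-1}\le CLh^d$.

If $p<2$, then $W\ge c$, and the second term of $\Theta$ is at most $CLh^d$. The first term is always at most one. For $p=p_0$ it is at most $CL/\log n$, by Lemma A.5(ii). For $p_0<p<2$ it is at most $Ch^db^{p-2}\le CLh^{\alpha(p-p_0)}$.

If $p>2$, then $(b+|u|)^{2p-2}\le Cw(u)^2$. Lemma A.5(i) and the identity $h^d=(Lb)^\gamma$ give

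$$\Theta\le CLh^d\sup_xw(u(x))/W\le CL^{1+\gamma}b^{\gamma^2/(p-2+\gamma)}.$$

In every case $\Theta\le Ce^{-c_1\ell_n}$, where $c_1>0$ does not depend on $\kappa$. Choose $\kappa\le c_1/(2C_0)$. Then Lemma A.2 applies, and $b\asymp n^{-a}\ell_n^{a-1}$. □

*Proof of Theorem 3.3.* Put $k=p-1$ and $\sigma^2=(nh^d)^{-1}$. We have $nb^2=b^{-d_p/\alpha}$ and $\sigma\asymp b^{1-(d-d_p)/(2\alpha)}$.

For $p\ge4$, the bounds $d_p\ge2d/3$ and $\alpha\ge d/2$ give $\sigma\le Cb^{2/3}$, $\varepsilon_n\le b^{5/6}\log n$ and $\beta\ge1/2$. For $p=2$, the bound $\alpha\ge d$ gives $\sigma\le Cb^{1/2}$, $\varepsilon_n\le b^{2/3}\log n$ and $\beta=1$. In both cases $\zeta_h\to0$, and (6) yields $\|r_h-r\|_\infty\le Cb$.

By independence of the $k$ factors,

$$|E\hat g-g(u)|\le Cbw(u),\qquad \operatorname{Var}\hat g\le C\sum_{j=1}^k\sigma^{2j}(b+|u|)^{2(k-j)}\le C\{\sigma^2w(u)^2+\sigma^{2k}\}.$$

Use independence across cells, together with $\sigma\le1$ and $n^{-1}\le h^d$, to obtain

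$$E\{\hat\Psi(y)-\Psi(y)\}^2\le C\Big\{b^2W^2+n^{-1}\int w(u)^2\,dF+h^d\sigma^{2k}\Big\}.$$

By Lemma A.5(i), the middle term is at most $Cn^{-1}b^{-d_p/\alpha}W^2=Cb^2W^2$. Since $kd_p\ge(k-1)d$, the last term satisfies

$$h^d\sigma^{2k}\asymp b^{2k+\{kd_p-(k-1)d\}/\alpha}\le b^{2k}\le b^2W^2.$$

Lemma A.2 completes the proof. □

### A.4. Proofs of the lower bounds

We work in the family of Example 1. An estimate $\hat\nu$ with quantile function $\hat Q$ gives

$$\hat T=3\int_{1/3}^{2/3}\{\hat Q(t)-t\}\,dt,\qquad|\hat T-T_p(r)|\le3d_{\mathcal W_1}(\hat\nu,\nu_p^*).$$

Call two priors *$\Delta$-separated* if, for some $y_0$, they give probability at least $0.9$ to $\{T_p\le y_0\}$ and $\{T_p\ge y_0+\Delta\}$, respectively. Suppose also that the Kullback–Leibler divergence $\mathrm{KL}$ between the resulting laws of the data is at most $1/2$. Their total variation distance is then at most $1/2$. Testing whether $\hat T$ exceeds $y_0+\Delta/2$ shows that, under one of the priors, $|\hat T-T_p|\ge\Delta/2$ with probability at least $(1-0.5-0.2)/2>1/10$. It suffices to construct such priors.

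Fix a smooth function $0\le\phi\le1$, supported in the open unit cube and equal to one on a set of volume at least $1/2$. Let $\phi_B$ be its rescaling to a cell $B$ of side $h$. For a collection of $N$ cells, consider

$$r=r_0+\sum_B\theta_B\phi_B.\tag{12}$$

The sum has $C^\alpha$ norm at most $Ch^{-\alpha}\max_B|\theta_B|$. Below, $\kappa$ is a new small constant. Every construction has $\|r\|_{C^\alpha}\le C\kappa$ and hence belongs to the model.

**Lemma A.6.** *Let the $\theta_B$ be independent with law $\mu_0$ under the first prior and law $\mu_1$ under the second, where $\mu_0(\{0\})\ge1/2$. Put $\delta_j=\int\theta^j\,d(\mu_1-\mu_0)$. Then*

$$\mathrm{KL}\le2N\sum_{j\ge1}\frac{(C_1nh^d)^j}{j!}\,\delta_j^2.$$

*Proof of Lemma A.6.* Given the predictors, both laws factor over cells. In a cell containing $N_B$ points, the likelihood ratio with respect to $f_{r_0}$ is

$$\prod_{X_i\in B}(1+\theta_B\xi_i)=\sum_j\theta_B^je_j,\qquad \xi_i=-\frac{\phi_B(X_i)\chi'(Y_i)}{f_{r_0}(Y_i,X_i)},$$

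where the $e_j$ are the elementary symmetric polynomials in the $\xi_i$. Under $f_{r_0}$, the $\xi_i$ are independent, centered and bounded. Thus the $e_j$ are orthogonal, with $Ee_j^2\le C_1^j\binom{N_B}j$.

The $\mu_0$-mixture of the likelihood ratio is at least $1/2$. The chi-squared divergence in the cell, and hence its Kullback–Leibler divergence, is therefore at most $2\sum_jC_1^j\binom{N_B}j\delta_j^2$. Sum over cells and use $E\binom{N_B}j\le(nh^d)^j/j!$. □

*Proof of Theorem 4.1 for $p=1$.* Take $h\asymp(\log n/n)^{1/(2\alpha+d)}$ with $1/h$ even, and put

$$s=\kappa h^\alpha,\qquad L=\lfloor\tfrac16\log(1/h)\rfloor.$$

In (12), let $r_0$ be the function of Example 2, and use the $N=h^{-d}/2$ cells in $\{x_1\le1/2\}$.

Let $l_0,\dots,l_L$ be the Lagrange weights for which $P(s)=\sum_il_iP(-is/L)$ for all polynomials $P$ of degree at most $L$. Then $\sum_il_i=1$ and

$$\sum_i|l_i|\le\sum_i\frac{(2L)^L}{i!(L-i)!}\le(4e)^L\le h^{-1/2}.$$

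Put $Z=\sum_il_i^+=1+\sum_il_i^-$. Each of $\mu_0,\mu_1$ starts with mass $1/2$ at zero. The law $\mu_0$ adds masses $l_i^+/(2Z)$ at $-is/L$. The law $\mu_1$ adds masses $l_i^-/(2Z)$ at $-is/L$ and mass $1/(2Z)$ at $s$.

Thus $\delta_j=0$ for $j\le L$, and $|\delta_j|\le s^j$ for all $j$. For small $\kappa$, we have $\lambda:=C_1nh^ds^2\le e^{-6d-2}L$. Lemma A.6 gives

$$\mathrm{KL}\le h^{-d}\sum_{j>L}(e\lambda/L)^j\le2e^{6d(L+1)}e^{-(6d+1)(L+1)}\to0.$$

Under the first prior, $r\le0$ on $\{x_1\le1/2+h\}$, so $T_1(r)\le0$. Under the second, the number of cells with $\theta_B=s$ is binomial with mean at least $h^{1/2-d}/4\to\infty$. With probability tending to one, $\{r\ge s\}$ therefore has volume at least

$$\tfrac12-2h+\tfrac1{16}h^{1/2}>\tfrac12,$$

and then $T_1(r)\ge s$. The priors are $s$-separated, and $s\asymp(\log n/n)^a$.

For the term $n^{-\alpha/2}$, take the function of Example 2 with $h=n^{-1/2}/16$ and $s=\kappa h^\alpha$. Compare the predictor densities $1$ and $1+8h\operatorname{sgn}(x_1-1/2)$. The median is $0$ under the first. It is $s$ under the second, because $(1+8h)(1/2-2h)>1/2$. The divergence is at most $64nh^2=1/4$. □

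*Proof of Theorem 4.1 for $p>1$ not even.* There is a real odd Schwartz function $\psi$ whose Fourier transform is supported in $\{2\le|\xi|\le3\}$ and which satisfies $\int|\psi|=1$ and $\int g\psi>0$. Otherwise the Fourier transform of the odd distribution $g$ would vanish on $\{2<|\xi|<3\}$. By homogeneity it would then be supported at zero. This would make $g$ a polynomial, which happens only for even $p$.

Using the classical device of repeated convolution (Hörmander, 1983, Section 1.3), put

$$\psi_L(v)=\psi(v)\Big\{\frac{\sin(v/L)}{v/L}\Big\}^L.$$

Its Fourier transform vanishes on $(-1,1)$, so all its moments are zero. Moreover, $|\psi_L(v)|\le|\psi(v)|\min\{1,(L/|v|)^L\}$, and $\psi_L\to\psi$ pointwise.

Let $U$ have density $\psi_L^+$ on $[-eL,eL]$, with its remaining mass, which is at least $1/2$, at zero. The laws of $U$ and $-U$ differ by $\psi_L1_{[-eL,eL]}$. For all large $L$, dominated convergence gives

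$$Eg(U)\ge c,\qquad E|U|^{2p}\le C.\tag{13}$$

Set $h^{-1}=\lceil(n/L)^{1/(2\alpha+d)}\rceil$ and $b=\kappa h^\alpha/L$. Let $\mu_1$ and $\mu_0$ be the laws of $bU$ and $-bU$. We always have $|\delta_j|\le(eLb)^j$. For $j\le L$, the vanishing moments improve this to

$$|\delta_j|=b^j\Big|\int_{|v|>eL}v^j\psi_L(v)\,dv\Big|\le(eLb)^je^{-L}.$$

For small $\kappa$, we have $\lambda:=C_1nh^d(eLb)^2\le e^{-3}L$. If $N\le e^L$, Lemma A.6 gives

$$\mathrm{KL}\le2N\Big\{e^{\lambda-2L}+\sum_{j>L}(e\lambda/L)^j\Big\}\le4e^{-L/2}.\tag{14}$$

We now choose the cells. If $p>p_0$, take $L=\lceil\log n\rceil$, $r_0=0$ and all $N=h^{-d}$ cells.

If $p<p_0$, let $N$ be a large constant. If $p=p_0$, let $N=\lceil\log n\rceil$. In both of these cases take $L=\lceil\log N\rceil$, choose $N$ cells in the ball of radius $R=CN^{1/d}h$ about the center $x_0$, and put

$$r_0(x)=\kappa z_1|z|^{\alpha-1}\eta(|z|/R),\qquad z=x-x_0.$$

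Derivatives of $r_0$ of order $j\le D+1$ are bounded by $C\kappa|z|^{\alpha-j}$. Hence $\|r_0\|_{C^\alpha}\le C\kappa$, uniformly in $R$.

In all three cases, $L\asymp\ell_n$ and (14) is at most $1/2$. Also, $r_0$ vanishes on the chosen cells, and $\int g(r_0)=0$ by symmetry.

Under the second prior write $\theta_B=bU_B$. By (13) and the inequalities of Chebyshev and Markov, with probability at least $0.9$,

$$\Psi(0)=h^db^{p-1}\Big(\int\phi^{p-1}\Big)\sum_Bg(U_B)\ge cNh^db^{p-1},\qquad\sum_B(1+|U_B|)^p\le CN.$$

On this event, we claim that for $0<\epsilon\le1$,

$$\Psi(0)-\Psi(\epsilon b)\le C\epsilon^\vartheta Nh^db^{p-1}.\tag{15}$$

For $p>2$, this follows from (9) and the bound on $\sum_B(1+|U_B|)^p$. For $p<2$, (9) bounds the integrand by

$$C\min\{(\epsilon b)^{p-1},\ \epsilon b|r|^{p-2}\}.$$

The first of these bounds proves (15) when $p>p_0$, since then $Nh^d=1$. When $p\le p_0$, it handles the ball $\{|z|\le2R\}$, whose volume is at most $CNh^d$.

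Outside that ball we use the second bound. The angular integral of $(|z_1|/|z|)^{p-2}$ is finite because $p>1$. The contribution is therefore at most

$$C\epsilon b\,\kappa^{p-2}\int_h^{\sqrt d}\rho^{d-1-\alpha(2-p)}\,d\rho\le C\epsilon b(\kappa h^\alpha)^{p-2}Nh^d\le C\epsilon Nh^db^{p-1}.$$

The first inequality uses $N\ge\log n$ when $p=p_0$, and the second uses $b\le\kappa h^\alpha$. This proves (15).

For a small fixed $\epsilon$ we obtain $\Psi(\epsilon b)>0$, that is, $T_p(r)>\epsilon b$. The same argument gives $T_p(r)<-\epsilon b$ with probability at least $0.9$ under the first prior. The priors are $2\epsilon b$-separated, and $b\asymp n^{-a}\ell_n^{a-1}$. □

*Proof of Theorem 4.1 for even $p$.* For two fixed functions in Example 1, $\mathrm{KL}\le Cn\int(r_1-r_0)^2$. The constant functions $0$ and $\kappa n^{-1/2}$ settle the case $p=2$. For $p\ge4$, put $k=p-1$. We use two constructions.

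First, let $\psi$ be the Legendre polynomial of degree $k$ on $[-1,1]$, scaled so that $\int|\psi|=1$ and $\int v^k\psi(v)\,dv>0$. Let $U$ have density $\psi^+$, with its remaining mass at zero. Take $r_0=0$, all cells, and the laws of $-bU$ and $bU$ as $\mu_0$ and $\mu_1$, where

$$b=\kappa h^\alpha,\qquad h\asymp n^{-1/\{2\alpha+d(k-1)/k\}}.$$

Then $\delta_j=0$ for $j<k$, and $|\delta_j|\le b^j$ for all $j$. Since $nh^db^2\le C\kappa^2h^{d/k}$, Lemma A.6 gives $\mathrm{KL}\le C\kappa^{2k}$. Conditions (13) hold, so the preceding argument gives separation of order

$$b\asymp n^{-\alpha/\{2\alpha+d(p-2)/(p-1)\}}.\tag{16}$$

Second, take $h\asymp n^{-1/\{2\alpha+d+2d/(p-2)\}}$, $s=\kappa h^\alpha$ and $b=sh^{d/(p-2)}$. For two distinct cells $B,B'$, compare

$$r_0=s(\phi_B-\phi_{B'}),\qquad r_1=r_0+b\phi_B.$$

The divergence is at most $Cnh^db^2\le C\kappa^2$, and $T_p(r_0)=0$. For $r_1$, the identity $h^ds^{p-2}=b^{p-2}$ gives

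$$\Psi(0)\ge cb\,s^{p-2}h^d=cb^{p-1},\qquad\sup_{0\le y\le b}|\Psi'(y)|\le C(h^ds^{p-2}+b^{p-2})\le Cb^{p-2}.$$

Hence $T_p(r_1)\ge cb$, where

$$b\asymp n^{-\alpha/\{2\alpha+d(p-2)/(p-2+\gamma)\}}.\tag{17}$$

The larger of (16) and (17) is of order $n^{-\alpha/(2\alpha+d_p)}$. □

## References

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. *arXiv:2612.35086*.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7** 345–356.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* **39** 1012–1041.

Carlier, G., Chenchene, E. and Eichinger, K. (2024). Wasserstein medians: robustness, PDE characterization, and numerics. *SIAM Journal on Mathematical Analysis* **56** 6483–6520.

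Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *The Annals of Statistics* **19** 760–777.

Chernozhukov, V., Fernández-Val, I. and Luo, Y. (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica* **86** 1911–1938.

Fréchet, M. (1948). Les éléments aléatoires de nature quelconque dans un espace distancié. *Annales de l'Institut Henri Poincaré* **10** 215–310.

Gajardo, Á., Müller, H.-G. and Zhou, H. (2025). Wasserstein-Fréchet integration of conditional distributions. *Electronic Journal of Statistics* **19** 1722–1783.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* **56** 607–617.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields* **177** 1243–1294.

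Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:2310.16129*.

Le Gouic, T. and Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. *Probability Theory and Related Fields* **168** 901–917.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** 221–253.

Leqi, L. and Kennedy, E. H. (2021). Median optimal treatment regimes. *arXiv:2103.01802*.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. *arXiv:2606.10096*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10** 1040–1053.
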